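\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Ad}{Ad}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathds{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\otimes}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Strong converse bounds for distributed quantum testing]{Strong converse bounds for distributed testing against conditional independence: fully quantum states and one rate-limited encoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study distributed hypothesis testing for a finite-dimensional bipartite quantum system when Alice's link to the tester has limited rate and Bob's is unconstrained. The null hypothesis is an arbitrary state. The alternative is its image under a faithful conditional expectation on Bob's system, which covers testing against independence and against conditional independence with quantum side information. We determine the Stein exponent at every type-I error threshold when Alice sends classical bits, and when she sends qubits with entanglement assistance. The formula is regularized in the first case and single-letter in the second. Unassisted qubits are covered when Alice's system is classical.

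In each of these settings we prove a strong converse bound that holds at every blocklength $n$ and has an explicit second-order term of order $\sqrt n$. Cheng, Datta and Rouz\'e had obtained such a bound for testing the independence of a classical-quantum state with a classical encoder. Our proofs rest on a reverse hypercontractive estimate that allows a quantum reference system, and on a quantum covering lemma for permutations.
\end{abstract}

\maketitle

\section{Introduction}

In a distributed testing problem, data are collected at several places and reach the statistician through links of limited capacity. The basic figure of merit is the Stein exponent, the best decay rate of the type-II error when the type-I error is at most $\eps$. Ahlswede and Csisz\'ar \cite{AC} found this exponent for testing the independence of two classical sources, one of which is compressed. They also proved the \emph{strong converse}: the exponent does not depend on $\eps$. Liu, van Handel and Verd\'u \cite{LHV} sharpened this to a finite blocklength bound with a second-order term of order $\sqrt n$. Rahman and Wagner \cite{RW} found the exponent for testing against conditional independence.

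The quantum problem was introduced by Cheng, Datta and Rouz\'e \cite{CDR}. In the limit $\eps\to0$, they expressed the exponent as a regularized relative entropy \cite[Theorem 2]{CDR}. In the same limit, they showed that for entanglement-assisted testing against independence with one rate constraint it is given by the quantum information bottleneck \cite[Theorem 4]{CDR}. Their strong converse \cite[Theorem 10]{CDR} concerns testing against independence, and is proved when both the compressed system and its encoder are classical. Sreekumar, Hirche, Cheng and Berta \cite{SHCB} later proved a strong converse for fully quantum states and product alternatives, at zero rate. We know of no earlier strong converse for a general quantum state under an active positive rate constraint.

\subsection{Distributed testing with one communication constraint}

Alice and Bob hold the parts $X^n$ and $Y^n$ of $n$ copies of a finite-dimensional system. Bob passes $Y^n$ to the tester, Charlie. The hypotheses are
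\begin{equation}\label{eq:hyp}
\mathsf H_0:\ \rho_{XY}^{\ot n},\qquad \mathsf H_1:\ \widetilde\rho_{XY}^{\ot n},\qquad\text{where }\ \widetilde\rho_{XY}=(\id_X\ot\cE)(\rho_{XY}).
\end{equation}
The state $\rho_{XY}$ is arbitrary, and $\cE$ is a \emph{faithful conditional expectation} in the Schr\"odinger picture. This means that $\cH_Y=\bigoplus_z\cH_z\ot\cH_z'$ and
\begin{equation}\label{eq:E}
\cE(\omega)=\bigoplus_z\Tr_{\cH'_z}[\Pi_z\,\omega\,\Pi_z]\ot\tau_z ,
\end{equation}
where $\Pi_z$ projects onto the $z$-th summand and $\tau_z$ is a full-rank state on $\cH_z'$.

Restricting $Y$ to the support of $\rho_Y$ and taking $\cE(\omega)=\Tr[\omega]\rho_Y$ gives testing against independence. More generally, let $Y=Y_0Y_1$, and let $\widetilde\rho$ be a quantum Markov chain $X-Y_0-Y_1$ with $\widetilde\rho_{XY_0}=\rho_{XY_0}$ and $\widetilde\rho_Y>0$. By the structure theorem of \cite{HJPW}, $\widetilde\rho$ has the form \eqref{eq:hyp}. This is testing against conditional independence.

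Logarithms are natural. For a rate $r>0$ we consider three kinds of encoders.
\begin{itemize}
\item[(c)] Alice measures $X^n$ and sends the outcome $W$, with $|W|\le e^{nr}$.
\item[(ea)] Alice and Charlie share an arbitrary finite-dimensional state on $X_0W_0$, independent of the source. She applies a channel $X^nX_0\to W_1$ with $|W_1|\le e^{nr}$ and sends $W_1$. We put $W=W_0W_1$.
\item[(q)] Alice applies a channel $X^n\to W$ with $|W|\le e^{nr}$ and sends $W$. \emph{In this model, and only in this model, we assume that $X$ is classical.}
\end{itemize}
Charlie then performs a test $0\le T\le\one$ on $WY^n$, where $T$ stands for accepting $\mathsf H_0$. Let $\beta_r(n,\eps)$ be the infimum of the type-II error over the encoders and tests whose type-I error is at most $\eps$. Our results are as follows.

\begin{itemize}
\item The main result (Theorem \ref{theo:sc}) is that in each model, for all $n\geq1$ and $\eps\in(0,1)$,
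\[
-\frac1n\log\beta_r(n,\eps)\le\theta(r)+K\sqrt{\frac1n\log\frac4{1-\eps}}+\frac7n\log\frac4{1-\eps}.
\]
Here $\theta(r)$ is the entropic quantity \eqref{eq:theta}. The constant $K$ is explicit and depends neither on $r$ nor on the amount of entanglement.

\item The value $\theta(r)$ is achievable, so it is the Stein exponent for every $\eps$ (Theorem \ref{theo:stein}). In model (ea) it has a single-letter form (Theorem \ref{theo:single}), a quantum counterpart of the formula of \cite{RW}. In particular, \cite[Theorem 4]{CDR} holds without the limit $\eps\to0$.

\item In models (c) and (ea) we also determine the exponent, for every $\eps$, against any full-rank product alternative (Corollary \ref{coro:product}). This is a positive-rate counterpart of \cite[Theorem 1]{SHCB}.
\end{itemize}

\subsection{Reverse hypercontractivity and covering for quantum sources}

The converse proofs of \cite{LHV,CDR} condition on Alice's string $x^n$, which leaves Bob with a product state. For a quantum $X$ there is no such string. We instead apply Charlie's test to a purification and project the result back onto the support of the source. This step is borrowed from the blowing-up lemma of Beigi and Tomamichel for quantum channels \cite{BT}; see \cite{CT} for a related restoration of support, and \cite{TW} for classical converses by change of measure. In \cite{BT} the projection is approximated by a polynomial. We control it by complex interpolation in the manner of Hirschman \cite{Hir}, which gives the order $\sqrt n$. We also have to preserve the rate constraint and control the marginal of the source. The use of expurgation and of Lagrange multipliers follows \cite{LHV,CDR}.

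The resulting bound constrains only the average one-site marginal of the source. Without entanglement, matching it requires a quantum version of Ahlswede's covering by permutations \cite{Ahl}, which is Lemma \ref{lemm:cover}. The principle that one-site marginals suffice in a regularized formula was recently established for the entanglement cost \cite{EC1,EC2}. Here we need an operator inequality, which controls the communication rate and Charlie's test at the same time.

\medskip
\noindent\textbf{Layout of the paper:} Section \ref{sec:not} fixes notation. Section \ref{sec:stein} defines $\theta(r)$ and proves achievability and the single-letter formula. Section \ref{sec:sc} proves the strong converse, and Section \ref{sec:conc} lists what remains open. The appendices contain the expurgation argument and the proof of the covering lemma.

\section{Notations and Definitions}\label{sec:not}

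We write $H$, $I$ and $D$ for the von Neumann entropy, the mutual information and the relative entropy, and $\|\cdot\|$ for the operator norm. We put $\Ad_g(B)=gBg^\dagger$. For completely positive maps, $\Phi\preceq\Psi$ means that $\Psi-\Phi$ is completely positive. This order is preserved by tensor powers.

\subsection*{The source}
Fix a purification $\psi_{XYR}$ of $\rho_{XY}$. Let $S\subseteq YR$ be the support of $\psi_{YR}$, let $P$ be its projector, and let $\rho_S>0$ be the restriction of $\psi_{YR}$ to $S$. Set
\[
d:=|S|=\operatorname{rank}\rho_X,\qquad \eta:=\|\rho_S^{-1}\| .
\]
Thus $1/\eta$ is the least nonzero eigenvalue of $\rho_X$. A state on $US^k$ is also regarded as a state on $UY^kR^k$. If $X$ is classical, we choose $|\psi\rangle=\sum_x\sqrt{p(x)}\,|x\rangle_X|\psi_x\rangle_{YR_1}|x\rangle_{R_2}$ with $R=R_1R_2$. The words ``classical'' and ``diagonal'' for $S$ then refer to the basis $|\psi_x\rangle|x\rangle$.

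Put $s:=r$ in models (c) and (q), and $s:=2r$ in model (ea). In model (q) we may assume that Alice first measures $X^n$. The state $\sigma_{WS^n}$ which an encoder produces from $\psi^{\ot n}$ satisfies
\begin{equation}\label{eq:enc}
\sigma_{S^n}\le\rho_S^{\ot n},\qquad \sigma_{WS^n}\le e^{ns}\,\kappa_W\ot\rho_S^{\ot n}
\end{equation}
for some state $\kappa_W$, with equality in the first relation. Indeed, in models (c) and (q) one of $W,S^n$ is classical, so $\sigma\le\one_W\ot\rho_S^{\ot n}$ and we take $\kappa=\one/|W|$. In model (ea) we use $\sigma\le|W_1|\,\one_{W_1}\ot\sigma_{W_0S^n}$ and $\sigma_{W_0S^n}=\sigma_{W_0}\ot\rho_S^{\ot n}$.

\subsection*{The alternative}
The map $\cE$ and its adjoint $\cE^\star$ are understood to act on every copy of $Y$ present. Fix a full-rank state $\tau$ on $Y$ with $\cE(\tau)=\tau$, and set
\[
\gamma:=\Tr\tau^{-1},\qquad \mathcal D(B):=\Tr[\tau B]\,\one_Y .
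\]
Comparing Choi matrices shows that
\begin{equation}\label{eq:index}
\id\preceq\gamma\,\mathcal D .
\end{equation}
Let $\cH_Z=\bigoplus_z\cH_z$ and $\cH_{Z'}=\bigoplus_z\cH'_z$, so that $Y$ is a subspace of $ZZ'$. On this subspace $\cE=\id_Z\ot\cE'$, where $\cE'$ measures $z$ on $Z'$ and prepares $\tau_z$. We write
\[
I(U;Y|Z):=I(U;Y)-I(U;Z),\qquad I(U;YR|Z):=I(U;YR)-I(U;Z).
\]
These equal $I(U;Z'|Z)$ and $I(U;Z'R|Z)$. For testing against independence, $Z$ is trivial.

For a state $\omega$ on $US^k$ define
\[
\bar\omega:=\frac1k\sum_{i=1}^k\omega_{S_i},\qquad \Delta(\omega):=D\big(\omega_{UY^k}\,\big\|\,\cE(\omega_{UY^k})\big),
\]
and put $\Delta_0:=D(\rho_Y\|\cE(\rho_Y))$. Taking logarithms in \eqref{eq:E} gives
\begin{equation}\label{eq:Delta}
\Delta(\omega)=H(Z^k|U)_\omega-H(Y^k|U)_\omega-k\Tr\Big[\bar\omega_Y\bigoplus_z\one\ot\log\tau_z\Big].
\end{equation}
It also gives, for every state $\nu=\cE(\nu)$ on $UY^k$,
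\begin{equation}\label{eq:proj}
D(\omega_{UY^k}\|\nu)=\Delta(\omega)+D(\cE(\omega_{UY^k})\|\nu)\ge\Delta(\omega).
\end{equation}

\section{The Stein exponent under one communication constraint}\label{sec:stein}

\subsection{A formula for all three models}

In each model we specify the \emph{admissible} states $\omega$ on $US^k$, where $k\ge1$ and $U$ is finite-dimensional, together with their \emph{cost} $C(\omega)$:
\[
\begin{array}{lll}
\text{(c)}& U\text{ trivial},& C(\omega)=kH(\rho_S)-H(S^k)_\omega,\\[2pt]
\text{(ea)}& \text{no restriction},& C(\omega)=kH(\rho_S)-H(S^k|U)_\omega,\\[2pt]
\text{(q)}& S^k\text{ classical},& C(\omega)=kH(\rho_S)-H(S^k)_\omega+H(U)_\omega .
\end{array}
\]
We define
\begin{equation}\label{eq:theta}
\theta(r):=\sup\Big\{\tfrac1k\Delta(\omega):\ k\geq1,\ \omega_{US^k}\text{ admissible},\ \bar\omega=\rho_S,\ C(\omega)<ks\Big\}.
\end{equation}

\begin{lemm}\label{lemm:dual}
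For every $r>0$ the following hold.
\begin{itemize}
\item[(a)] $\theta(r)\le\min\{\log\gamma,\ \Delta_0+s\}$.
\item[(b)] There are $\lambda\in[0,1]$ and a Hermitian $G$ on $S$, with $\Tr[\rho_SG]=0$ and $\|G\|\le\eta\log(d\gamma)$, such that every admissible $\omega$ on $US^k$ satisfies
\begin{equation}\label{eq:dual}
\Delta(\omega)\le k\theta(r)+\lambda\big(C(\omega)-ks\big)+k\Tr[G\bar\omega].
\end{equation}
In model \textup{(q)}, $G$ is diagonal.
\end{itemize}
\end{lemm}

\begin{proof}
(a) By the adjoint of \eqref{eq:index}, $\omega_{UY^k}\le\gamma^k\,\omega_U\ot\tau^{\ot k}$. Hence \eqref{eq:proj} gives $\Delta(\omega)\le k\log\gamma$. If $\bar\omega=\rho_S$, then \eqref{eq:proj} with $\nu=\omega_U\ot\cE(\rho_Y)^{\ot k}$ and data processing give
\[
\Delta(\omega)-k\Delta_0\le D(\omega_{UY^k}\|\omega_U\ot\rho_Y^{\ot k})\le kH(\rho_S)-H(S^k|U)_\omega\le C(\omega).
\]
In model (q) the last step uses $I(U;S^k)\le H(U)$, which holds because $S^k$ is classical.

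(b) Let $\mathcal C$ be the convex hull of the points $(\bar\omega-\rho_S,u,v)$ with $\omega$ admissible, $u>C(\omega)/k-s$ and $v<\Delta(\omega)/k$. The first coordinate ranges over traceless Hermitian matrices, which are diagonal in model (q).

We claim that $(0,0,\theta(r))\notin\mathcal C$. Otherwise there are finitely many weights $p_j$ and admissible states $\omega_j$ with
\[
\sum_jp_j\bar\omega_j=\rho_S,\qquad \sum_jp_j\frac{C(\omega_j)}{k_j}<s,\qquad \sum_jp_j\frac{\Delta(\omega_j)}{k_j}>\theta(r).
\]
For a common multiple $k$ of the $k_j$, form $\omega=\sum_jp_j\,\omega_j^{\ot k/k_j}$, with the auxiliary systems embedded in a common one. This state is admissible and $\bar\omega=\rho_S$. Each of its entropies is within $H(p)$ of the average of the corresponding entropies of its components. By \eqref{eq:Delta}, this contradicts \eqref{eq:theta} for large $k$.

By separation there is a nonzero functional $(G,\lambda,\mu)$ such that
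\[
\mu v\le\mu\theta(r)+\lambda u+\Tr[G(\bar\omega-\rho_S)]
\]
at all these points. Necessarily $\lambda,\mu\ge0$, and we normalize $G$ by $\Tr[\rho_SG]=0$. Suppose that $\mu=0$. The state $\omega=\rho_S$ has cost zero, which forces $\lambda=0$. Then $\Tr[G\phi]\geq0$ for all admissible states $\phi$ on $S$, so $G=0$, a contradiction. We may therefore take $\mu=1$, which is \eqref{eq:dual}.

Inserting $\omega=\rho_S$ in \eqref{eq:dual} gives $\lambda s\le\theta(r)-\Delta_0\le s$. Inserting any admissible state on $S$ gives $G+c\one\ge0$ for $c=\log(d\gamma)$. Since $\Tr[\rho_S(G+c\one)]=c$, we get $G+c\one\le\eta c\one$, and hence $\|G\|\le\eta c$.
\end{proof}

\begin{theo}[The Stein exponent]\label{theo:stein}
Consider the hypotheses \eqref{eq:hyp} in model \textup{(c)} or \textup{(ea)}, or in model \textup{(q)} with $X$ classical. For all $r>0$ and $\eps\in(0,1)$,
\[
\lim_{n\to\infty}-\frac1n\log\beta_r(n,\eps)=\theta(r).
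\]
\end{theo}

The converse part follows from Theorem \ref{theo:sc}, whose proof uses only Lemma \ref{lemm:dual} from this section. Achievability in model (ea) is proved in Section \ref{sec:single}. For the other two models we need the next lemma, which is proved in Appendix \ref{app:cover}. We write $\Sym$ for the average over the permutations of $S^n$.

\begin{lemm}[Covering]\label{lemm:cover}
Let $\omega$ be a full-rank state on $US^k$ with $\bar\omega=\rho_S$. There are states $\nu^{(m)}$ on $U^mS^{km}$ such that, as $m\to\infty$,
\[
\nu^{(m)}\le e^{o(m)}\,\omega^{\ot m}\qquad\text{and}\qquad\big\|\Sym\big(\nu^{(m)}_{S^{km}}\big)-\rho_S^{\ot km}\big\|_1\to0 .
\]
\end{lemm}

\begin{proof}[Achievability in models \textup{(c)} and \textup{(q)}]
Let $\omega$ be feasible in \eqref{eq:theta}. By mixing in a little of $\one_U/|U|\ot\rho_S^{\ot k}$, we may assume that it has full rank. Fix $\delta>0$ with $C(\omega)+6\delta<kr$. It suffices to treat $n=km$, since surplus copies can be discarded. Let $\nu=\nu^{(m)}$.

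Let $\nu'$ be obtained from $\nu$ by projecting $U^m$ and $S^n$ onto the $\delta$-typical subspaces of $\omega_U^{\ot m}$ and $\omega_{S^k}^{\ot m}$. Their complements have exponentially small weight under $\omega^{\ot m}$, and hence under $\nu$. Therefore $\|\nu'-\nu\|_1\to0$, and for large $m$
\[
\operatorname{rank}\nu'_{U^m}\le e^{m(H(U)_\omega+\delta)},\qquad \|\nu'_{S^n}\|\le e^{-m(H(S^k)_\omega-2\delta)} .
\]
Let $Q$ be a typical projector of $\rho_S^{\ot n}$ with $\Tr Q\le e^{nH(\rho_S)+m\delta}$. Draw independent uniform permutations $\Sigma_1,\dots,\Sigma_N$ of $S^n$, where $N=\lceil e^{nH(\rho_S)-mH(S^k)_\omega+4m\delta}\rceil$, and put
\[
\hat\sigma:=\frac1N\sum_{i=1}^N|i\rangle\langle i|\ot\Sigma_i\,\nu'\,\Sigma_i^\dagger .
\]
The Cauchy--Schwarz inequality and independence give
\[
\mathbb E\,\big\|Q\big(\hat\sigma_{S^n}-\Sym\nu'_{S^n}\big)Q\big\|_1\le\sqrt{\Tr Q\;\|\nu'_{S^n}\|/N}\to0 .
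\]
For some choice of the permutations we thus have $\Tr[Q\hat\sigma_{S^n}]\to1$ and, by gentle measurement, $\|\hat\sigma_{S^n}-\rho_S^{\ot n}\|_1\to0$.

Let $W$ consist of the index $i$ and the support of $\nu'_{U^m}$, so that $|W|\le e^{nr}$ for large $m$. By Uhlmann's theorem, some channel $X^n\to W$ produces $\hat\sigma$ from $\psi^{\ot n}$ with vanishing error. In model (c), $U$ is trivial and Alice measures $W$.

Charlie reads $i$, undoes $\Sigma_i$ on $Y^n$, and applies the test $T_m$ of Lemma \ref{lemm:exp}(b). The type-I error vanishes because $\Tr[\nu(\one-T_m)]\le e^{o(m)-cm}$. The type-II error is at most $\|\cE^\star(T_m)\|\le e^{-m(\Delta(\omega)-\delta)}$, because $\cE$ commutes with permutations. Letting $\delta\to0$ and optimizing over $\omega$ finishes the proof.
\end{proof}

\subsection{Single-letterization with entanglement assistance}\label{sec:single}

\begin{theo}[A single-letter formula]\label{theo:single}
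For the hypotheses \eqref{eq:hyp} in model \textup{(ea)}, and every $r>0$,
\begin{equation}\label{eq:single}
\theta(r)=D(\rho_Y\|\widetilde\rho_Y)+\sup_{\substack{\mathcal N^{X\to U}\\ \frac12I(U;YR|Z)_\omega\le r}}I(U;Y|Z)_\omega,\qquad \omega=(\mathcal N\ot\id_{YR})(\psi).
\end{equation}
The supremum is over channels with finite-dimensional output.
\end{theo}

\begin{proof}
Call the right-hand side $\theta_1$. We show that $\theta(r)\le\theta_1$ and that $\theta_1$ is achievable. Together with Theorem \ref{theo:sc}, this proves both \eqref{eq:single} and Theorem \ref{theo:stein} in model (ea).

(Upper bound on $\theta$): We add the side information to the usual choice of auxiliary system \cite{HW,DHW}. Let $\omega$ be feasible in \eqref{eq:theta}, and put $U_i=US_{<i}Z_{>i}$ and $V_i=UY_{<i}Z_{>i}$. Telescoping gives
\begin{align*}
H(Z^k|U)-H(S^k|U)&=\sum_i\big[H(Z_i|U_i)-H(S_i|U_i)\big],\\
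H(Z^k|U)-H(Y^k|U)&=\sum_i\big[H(Z_i|V_i)-H(Y_i|V_i)\big]\le\sum_i\big[H(Z_i|U_i)-H(Y_i|U_i)\big].
\end{align*}
The inequality is strong subadditivity, since $H(Z_i|V_i)-H(Y_i|V_i)=-H(Z_i'|Z_iV_i)$.

Let $J$ be uniform on $\{1,\dots,k\}$, and put $U^*=JU_J$ and $S=S_J$. The state of $U^*S$ extends $\bar\omega=\rho_S$, so it is obtained from $\psi$ by a channel on $X$. Since $H(Z^k|U)\le kH(Z)_\rho$, the first line gives $I(U^*;YR|Z)\le C(\omega)/k<2r$. The second line and \eqref{eq:Delta} give $\Delta(\omega)/k\le\Delta_0+I(U^*;Y|Z)$. Hence $\theta(r)\le\theta_1$.

(Achievability): Fix a channel $\mathcal N$ that is feasible in \eqref{eq:single}. By erasing its output with a small probability, we may assume that the constraint is strict. We use the state redistribution theorem \cite{DY}: given many copies of a pure state on $AUBR'$, with $AU$ at the sender and $B$ at the receiver, and given free entanglement, $U$ can be moved to the receiver at any qubit rate above $\frac12I(U;R'|B)$, with vanishing trace-distance error on the global state.

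Alice applies a dilation $X\to AU$ of $\mathcal N$ to each copy, and the parties run this protocol with $B=Z$ and $R'=Z'R$. Under $\mathsf H_0$, Charlie obtains $\omega_{UY}^{\ot n}$ with vanishing error. He applies the test $T_n$ of Lemma \ref{lemm:exp}(b), extended by zero from $Y^n$ to $Z^nZ'^n$. The type-I error vanishes.

The protocol does not act on $Z'^n$, so it commutes with $\cE'^{\ot n}$. On operators supported on $Y^n$, the adjoint of $\cE'^{\ot n}$ agrees with $\cE^\star$. The type-II error is therefore at most $\|\cE^\star(T_n)\|\le e^{-n(\Delta(\omega)-\delta)}$, with $\delta>0$ arbitrary. Finally, $\Delta(\omega)=\Delta_0+I(U;Y|Z)_\omega$ by \eqref{eq:Delta}.
\end{proof}

\section{Second-order converses via reverse hypercontractivity}\label{sec:sc}

\subsection{Reverse hypercontractivity with a reference system}

Reverse hypercontractivity bounds a negative moment of a smoothed test in a product state. The next lemma replaces the product state by a vector in a product \emph{subspace}. This vector may be entangled across the sites and with further systems. The smoothing map on $Y$ is
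\[
\Psi_t:=\id+t\gamma\,\mathcal D .
\]

\begin{lemm}\label{lemm:rhc}
Let $T$ be a test on $WY^n$, and let $\xi$ be a vector in $WEY^nR^n$ with $\|\xi\|\le1$. Let $V$ be an operator on $YR$ with $V^\dagger V=VV^\dagger=P$. For $0<t\le\pi$ and any positive definite $A\geq\Psi_t^{\ot n}(T)$ on $WY^n$,
\[
\big\|A^{-t/(4\pi)}\,V^{\ot n}\,T\xi\big\|^2\le\exp\Big[\frac n{2\pi}\big(t^2+\|V-P\|^2\big)\Big].
\]
\end{lemm}

\begin{proof}
Let $g=\one+h$ be an operator on $YR$ with $h\ne0$, and put $a=\|h\|^2/t$. Then
\[
(1+a)\big(\id+a^{-1}\Ad_h\big)-\Ad_g=\Ad_{\sqrt a\,\one-h/\sqrt a}
\]
is completely positive. By \eqref{eq:index}, the map $B\mapsto h(B\ot\one_R)h^\dagger$ lies below $B\mapsto\gamma\|h\|^2\Tr[\tau B]\one_{YR}$ in the order $\preceq$. Hence $\Ad_g(\,\cdot\ot\one_R)\preceq(1+a)\Psi_t(\cdot)\ot\one_R$. Taking tensor powers and using $|T\xi\rangle\langle T\xi|\le T^2\le T$, we obtain
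\begin{equation}\label{eq:near}
\big\|A^{-1/2}g^{\ot n}T\xi\big\|^2\le e^{n\|g-\one\|^2/t}.
\end{equation}
This also holds for $g=\one$.

Let $w$ be holomorphic in the unit disc and continuous on its closure, with
\[
\operatorname{Re}w(e^{i\varphi})=\max\{0,\,1-|\varphi|/t\}\quad(|\varphi|\le\pi),\qquad w(0)=\frac t{2\pi}.
\]
Such a $w$ exists because the Fourier series of this boundary function converges absolutely. Put
\[
g_\zeta=V+\zeta(\one-P),\qquad f(\zeta)=A^{-w(\zeta)/2}g_\zeta^{\ot n}T\xi .
\]
For $\zeta=e^{i\varphi}$ the operator $g_\zeta$ is unitary, and $\|g_\zeta-\one\|^2\le\|V-P\|^2+\varphi^2$. H\"older's inequality gives $\langle y|A^{-x}|y\rangle\le\langle y|A^{-1}|y\rangle^x$ for $\|y\|\le1$ and $x\in[0,1]$. Since $\operatorname{Re}w$ vanishes for $|\varphi|\ge t$, \eqref{eq:near} yields
\[
\log\|f(e^{i\varphi})\|^2\le\operatorname{Re}w(e^{i\varphi})\;\frac nt\,\big(\|V-P\|^2+t^2\big).
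\]
The function $\log\|f\|$ is subharmonic. Averaging over $\varphi$ therefore bounds $\log\|f(0)\|^2$ as claimed.
\end{proof}

\subsection{The strong converse bound}

\begin{theo}[Strong converse bound]\label{theo:sc}
Consider the hypotheses \eqref{eq:hyp} in model \textup{(c)} or \textup{(ea)}, or in model \textup{(q)} with $X$ classical. For all $r>0$, $n\ge1$ and $\eps\in(0,1)$,
\[
-\log\beta_r(n,\eps)\le n\theta(r)+K\sqrt{n\log\frac4{1-\eps}}+7\log\frac4{1-\eps},\qquad K:=4\eta\log(d\gamma)+11\sqrt\gamma .
\]
In particular, if $\delta>0$ and the type-II error is at most $e^{-n(\theta(r)+\delta)}$, then the probability of accepting $\mathsf H_0$ when it is true is at most
\[
4\exp\big[-n\min\{\delta^2/(4K^2),\ \delta/14\}\big].
\]
\end{theo}

\begin{proof}
Take an encoder and a test with errors at most $\eps$ and $\beta>0$. Put $L=\log\frac4{1-\eps}$ and $b=e^L\beta$. Lemma \ref{lemm:exp}(a) gives a test $T'$ with $\cE^\star(T')\le b\one$ and $\Tr[\sigma T']\ge e^{-L}$. Since $-\log\beta=L-\log b$, the first claim follows from Proposition \ref{prop:main} below. For the second claim, the inequality $n\delta\le K\sqrt{nL}+7L$ forces one of the two terms to be at least $n\delta/2$.
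\end{proof}

\begin{prop}\label{prop:main}
Let $\sigma_{WS^n}$ be produced by an encoder of rate $r$ in one of the three models. Let $T$ be a test with $\cE^\star(T)\le b\one$ and $\Tr[\sigma T]\ge e^{-L}$. Then
\begin{equation}\label{eq:main}
-\log b\le n\theta(r)+K\sqrt{nL}+6L .
\end{equation}
\end{prop}

\begin{proof}
We construct a state $\omega$ on $WS^n$ and bound $\Delta(\omega)$ from both sides.

\smallskip\noindent\textbf{Step 1 (reduction).}
It suffices to prove \eqref{eq:main} with $\ell:=L+2$ in place of $L$ on the right, when $\kappa$ in \eqref{eq:enc} is maximally mixed. In model (ea) we prove this for every $\sigma\geq0$ that satisfies \eqref{eq:enc}, normalized or not.

To see that this suffices, take $m$ independent copies. The operator $\kappa^{\ot m}$ has $v_m\le(m+1)^{|W|}$ eigenspaces. By the pinching inequality, the projector $\Pi$ onto one of them satisfies
\[
\Tr[\Pi\sigma^{\ot m}\Pi\,T^{\ot m}]\ge e^{-mL}/v_m^2 .
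\]
On the range of $\Pi$, the operator $\Pi\sigma^{\ot m}\Pi$ satisfies \eqref{eq:enc} at blocklength $nm$ with maximally mixed $\kappa$. Moreover $\cE^\star(\Pi T^{\ot m}\Pi)\le b^m\one$. In models (c) and (q) we simply have $\Pi=\one$. Applying the reduced statement, dividing by $m$ and letting $m\to\infty$ gives \eqref{eq:main}.

In model (c) we may also assume that $T$ is classical on $W$, by pinching it.

\smallskip\noindent\textbf{Step 2 (the state $\omega$).}
Let $a=\sqrt{n\ell/2}\,\log\eta$, and let $Q$ be the spectral projector of $\rho_S^{\ot n}$ for the eigenvalues at most $e^{-nH(\rho_S)+a}$. Hoeffding's inequality gives $\Tr[\rho_S^{\ot n}(\one-Q)]\le e^{-\ell}$. Let $\xi_0\in WES^n$ purify $\sigma$, and put $\xi=Q\xi_0$. Then $\|T^{1/2}\xi\|\ge e^{-L/2}-e^{-\ell/2}$, so
\begin{equation}\label{eq:overlap}
\langle\xi|T|\xi\rangle\ge(e-1)^2e^{-\ell}\ge2e^{-\ell}.
\end{equation}
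By \eqref{eq:enc}, the marginals of $\xi$ satisfy
\begin{equation}\label{eq:flat}
\xi_{S^n}\le Q\rho_S^{\ot n},\qquad \xi_{WS^n}\le e^{n(s-H(\rho_S))+a}\,\one/|W| .
\end{equation}

Take $\lambda$ and $G$ from Lemma \ref{lemm:dual}. Put $\hat G=G/\|G\|$, or $\hat G=0$ if $G=0$. On $S^n$ let $B=\sum_i\hat G_i$ and $F=e^{-B^2/(8n)}$. Define
\[
v:=F\,P^{\ot n}\,T\xi,\qquad \omega_{WS^n}:=\Tr_E|v\rangle\langle v|\,/\,\|v\|^2 .
\]
Hoeffding's lemma gives $\Tr[\rho_S^{\ot n}e^{uB}]\le e^{nu^2/2}$ for real $u$. Averaging over a centered Gaussian $u$ of variance $1/(2n)$ gives
\[
\|F^{-1}\xi\|^2\le\Tr\big[\rho_S^{\ot n}e^{B^2/(4n)}\big]\le\sqrt2 .
\]
Since $\langle F^{-1}\xi|v\rangle=\langle\xi|T|\xi\rangle$, the Cauchy--Schwarz inequality and \eqref{eq:overlap} yield
\begin{equation}\label{eq:norm}
\|v\|^2\ge2e^{-2\ell}.
\end{equation}

\smallskip\noindent\textbf{Step 3 (upper bound on $\Delta(\omega)$).}
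By \eqref{eq:norm}, $\Tr[\omega e^{B^2/(4n)}]=\|P^{\ot n}T\xi\|^2/\|v\|^2\le e^{2\ell}$. Jensen's inequality then gives
\begin{equation}\label{eq:marg}
n\Tr[G\bar\omega]=\|G\|\Tr[\omega B]\le\|G\|\sqrt{8n\ell}.
\end{equation}
Since $FP^{\ot n}T$ is a contraction, \eqref{eq:flat} and \eqref{eq:norm} give $\|\omega\|\le e^{n(s-H(\rho_S))+a+2\ell}/|W|$. Using $H(W)\le\log|W|$, we get
\begin{equation}\label{eq:cost}
nH(\rho_S)-H(S^n|W)_\omega\le ns+a+2\ell .
\end{equation}
We now apply \eqref{eq:dual}, as follows.
\begin{itemize}
\item In model (ea) we apply it to $\omega$, whose cost is the left-hand side of \eqref{eq:cost}.
\item In model (c), $\omega$ is classical on $W$. We apply it to each conditional state and take the average. The average cost is the left-hand side of \eqref{eq:cost}.
\item In model (q), the projectors $|x^n\rangle\langle x^n|$ on $R_2^n$ commute with $\sigma$, $Q$, $T$, $P^{\ot n}$ and $F$. Hence $\omega$ is classical on $S^n$. By \eqref{eq:flat} and \eqref{eq:norm}, each string has probability at most $e^{-nH(\rho_S)+a+2\ell}$. Since $H(W)\le ns$, again $C(\omega)\le ns+a+2\ell$.
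\end{itemize}
In every case, \eqref{eq:marg} and $0\le\lambda\le1$ give
\begin{equation}\label{eq:upper}
\Delta(\omega)\le n\theta(r)+a+2\ell+\|G\|\sqrt{8n\ell}.
\end{equation}

\smallskip\noindent\textbf{Step 4 (lower bound on $\Delta(\omega)$).}
Let $0<t\le\pi$, $\delta>0$ and $A=\Psi_t^{\ot n}(T+\delta\one)$. We have $F=\mathbb E\,(e^{iu\hat G})^{\ot n}$ for a centered Gaussian $u$ of variance $1/(4n)$. Apply Lemma \ref{lemm:rhc} to $V=e^{iu\hat G}P$, for which $\|V-P\|\le|u|$. The triangle inequality gives
\[
\|A^{-t/(4\pi)}v\|\le e^{nt^2/(4\pi)}\,\mathbb E\,e^{nu^2/(4\pi)}=e^{nt^2/(4\pi)}\big(1-\tfrac1{8\pi}\big)^{-1/2}.
\]
With \eqref{eq:norm} this gives $\Tr[\omega A^{-t/(2\pi)}]\le e^{nt^2/(2\pi)+2\ell}$. By Jensen's inequality,
\[
\Tr[\omega\log A]\ge-nt-4\pi\ell/t .
\]
Since $\cE^\star$ is unital and $\cE(\tau)=\tau$, the maps $\cE^\star$ and $\Psi_t$ commute. Hence $\cE^\star(A)\le(b+\delta)e^{n\gamma t}\one$. We insert both estimates in the standard inequality $D(\omega\|\nu)\ge\Tr[\omega\log A]-\log\Tr[\nu A]$ and let $\delta\to0$:
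\begin{equation}\label{eq:lower}
\Delta(\omega)\ge-\log b-n(\gamma+1)t-4\pi\ell/t .
\end{equation}

Finally, choose $t=\min\big\{\pi,\sqrt{4\pi\ell/(n(\gamma+1))}\big\}$. As $\gamma\geq1$,
\[
n(\gamma+1)t+4\pi\ell/t\le4\sqrt{\pi(\gamma+1)n\ell}+4\ell\le11\sqrt{\gamma n\ell}+4\ell .
\]
Also $a+\|G\|\sqrt{8n\ell}\le4\eta\log(d\gamma)\sqrt{n\ell}$, because $\log\eta\le\eta\log d$. Combining \eqref{eq:upper} and \eqref{eq:lower} gives $-\log b\le n\theta(r)+K\sqrt{n\ell}+6\ell$, as Step 1 requires.
\end{proof}

\begin{remark}
The order $\sqrt n$ cannot be lowered in general. In model (ea) with $r\ge\log d$, Alice can send all of $X^n$. The second-order term is then a positive multiple of $\sqrt n$ whenever $\eps>1/2$ and the relative entropy variance is nonzero \cite{Li,TH}.
\end{remark}

\begin{remark}
Consider testing against independence in model (c), with $X$ classical. Dephasing $S^k$ in \eqref{eq:theta} preserves $\Delta$ and does not increase the cost. The system $U^*$ in the proof of Theorem \ref{theo:single} is then classical, so $\theta(r)\le\sup\{I(U;Y):I(U;X)\le r\}$ with $U$ classical. Thus Theorem \ref{theo:sc} contains the bound of \cite[Theorem 10]{CDR} for classical encoders, with different constants.
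\end{remark}

\subsection{Testing against a full-rank product state}

\begin{coro}\label{coro:product}
Let $\rho_{XY}$ be arbitrary, and let the alternative be $(\widetilde\rho_X\ot\widetilde\rho_Y)^{\ot n}$ with $\widetilde\rho_X,\widetilde\rho_Y>0$. In models \textup{(c)} and \textup{(ea)}, for all $r>0$ and $\eps\in(0,1)$,
\[
\lim_{n\to\infty}-\frac1n\log\beta_r(n,\eps)=D(\rho_X\|\widetilde\rho_X)+\theta(r),
\]
where $\theta$ is defined with $\cE(\omega)=\Tr[\omega]\widetilde\rho_Y$. In model \textup{(ea)} this limit equals
\[
D(\rho_X\|\widetilde\rho_X)+D(\rho_Y\|\widetilde\rho_Y)+\sup_{\mathcal N^{X\to U}:\ \frac12I(U;YR)\le r}I(U;Y).
\]
\end{coro}

\begin{proof}
Put $D_X=D(\rho_X\|\widetilde\rho_X)$ and fix $\delta>0$.

(Converse): Take protocols with errors at most $\eps$ and $\beta_n>0$. Apply Lemma \ref{lemm:exp}(a) with $b=\beta_ne^{n(D_X+\delta)}$. The projector $\Pi$ now acts on $W$ alone. The encoded alternative is invariant under $\cE$, so it gives $\one-\Pi$ probability at most $e^{-n(D_X+\delta)}$. Pulled back through the encoder, $\one-\Pi$ is a test on $X^n$. The strong converse of the quantum Stein lemma \cite{ON} therefore gives $\Tr[\sigma(\one-\Pi)]\to0$. Proposition \ref{prop:main} applies to $\Pi T\Pi$ with bounded $L$, and yields $-\log\beta_n\le n(D_X+\delta+\theta(r))+O(\sqrt n)$.

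(Achievability): Alice first performs a Stein test of $\rho_X^{\ot n}$ against $\widetilde\rho_X^{\ot n}$ and reports the result with one bit, for which the codes of Section \ref{sec:stein} leave room. Charlie rejects $\mathsf H_0$ if she does. Otherwise they run such a code. By gentle measurement, the type-I error still vanishes. The type-II bounds of Section \ref{sec:stein} hold whatever the state of $X^n$ is, provided that $Y^n$ is independent of it and in the state $\widetilde\rho_Y^{\ot n}$. The two type-II bounds therefore multiply.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have proved a second-order strong converse for distributed testing with one rate constraint, for an arbitrary null state and an alternative given by a faithful conditional expectation on Bob's system. It holds for classical messages and for entanglement-assisted messages, and in the latter case the exponent is single-letter. We have no dimension bound for the auxiliary system in that formula.

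Three cases of the general problem of \cite{CDR} are not settled here. The first is that of unassisted qubits with a quantum $X$, for which Step 3 would need a lower bound on $H(S^n)_\omega-H(W)_\omega$. The second is that of arbitrary alternatives, for which expurgation no longer makes the type-II error independent of the encoder. The third is that of two active rate constraints.

\appendix

\section{Expurgation}\label{app:exp}

The following is an operator form of the expurgation step of \cite{LHV,CDR}.

\begin{lemm}\label{lemm:exp}
\textup{(a)} Let $T$ be a test on $WY^n$ and let $b>0$. Let $\Pi$ be the spectral projector of $\cE^\star(T)$ for the interval $[0,b]$, and put $T'=\Pi T\Pi$. Then $\cE^\star(T')\le b\one$, and every state $\sigma$ satisfies
\[
\sqrt{\Tr[\sigma T']}\ge\sqrt{\Tr[\sigma T]}-\sqrt{\Tr[\sigma(\one-\Pi)]},\qquad \Tr[\sigma(\one-\Pi)]\le\Tr[\cE(\sigma)T]/b .
\]
\textup{(b)} For every state $\omega$ on $US^k$ and every $\delta>0$, there are $c>0$ and tests $T_m$ on $U^mY^{km}$ such that, for large $m$,
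\[
\cE^\star(T_m)\le e^{-m(\Delta(\omega)-\delta)}\one,\qquad\Tr[\omega^{\ot m}(\one-T_m)]\le e^{-cm}.
\]
\end{lemm}

\begin{proof}
(a) By \eqref{eq:E}, the range of $\cE^\star$ is a unital $*$-algebra, and $\cE^\star$ is a bimodule map over it. This algebra contains $\Pi$, so $\cE^\star(T')=\Pi\,\cE^\star(T)\,\Pi\le b\one$. The first inequality is the triangle inequality for the Hilbert--Schmidt norm of $T^{1/2}\Pi\sigma^{1/2}$. The second follows from $\one-\Pi\le\cE^\star(T)/b$.

(b) In quantum hypothesis testing, every type-II exponent below the relative entropy is achievable with an exponentially small type-I error \cite{Hay}. Apply this to $\omega_{UY^k}$ and $\cE(\omega_{UY^k})$ with the exponent $\Delta(\omega)-\delta/2$. Then use (a) with $b=e^{-m(\Delta(\omega)-\delta)}$.
\end{proof}

\section{A Covering Lemma}\label{app:cover}

We prove Lemma \ref{lemm:cover}. We first filter $\omega^{\ot m}$ so that its symmetrized marginal lies below $\rho_S^{\ot n}$, and then raise this marginal until it nearly equals $\rho_S^{\ot n}$. Lastly we approximate each filter by a combination of tensor powers of operators close to the identity, which gives the required operator inequality.

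The case $d=1$ is trivial, so let $d\geq2$. Write $\rho=\rho_S$, $n=km$ and
\[
\langle A\rangle:=\Tr[\rho^{\ot n}A],\qquad\Gamma(A):=(\rho^{1/2})^{\ot n}A(\rho^{1/2})^{\ot n}.
\]
Throughout, $m$ is large and implied constants depend only on $\omega$. By Schur--Weyl duality, $S^n$ is a direct sum of blocks $\mathbb C^{d_\mu}\ot\mathbb C^{f_\mu}$, with projectors $P_\mu$. The unitaries $V^{\ot n}$ act on the first factors, by inequivalent irreducible representations $R_\mu$, and the permutations act on the second factors. Moreover $\sum_\mu d_\mu^2\le(n+1)^{d^2}$. A permutation-invariant operator has the form $A=\bigoplus_\mu A_\mu\ot\one$, and Schur orthogonality gives
\begin{equation}\label{eq:fourier}
A=\int c_A(V)\,V^{\ot n}\,dV,\qquad c_A(V)=\sum_\mu d_\mu\Tr[A_\mu R_\mu(V)^\dagger],\qquad|c_A|\le(n+1)^{d^2}\|A\|,
\end{equation}
where $dV$ is the Haar probability measure on the unitary group of $S$.

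\smallskip\noindent\textbf{Step 1 (a filter).}
Define
\[
M:=\int\big(\Tr[\rho V^\dagger]\big)^n\,V^{\ot n}\,dV=\sum_\mu\frac{f_\mu}{d_\mu}P_\mu\,\rho^{\ot n},
\]
where the equality is again Schur orthogonality. Thus $0\le M\le\one$. Every permutation-invariant state is at most $\sum_\mu P_\mu/f_\mu$. We apply this first to $\Omega:=\Sym(\omega_{S^k}^{\ot m})$ and then to $\rho^{\ot n}$:
\[
M\Omega M\le\sum_\mu\frac{f_\mu}{d_\mu^2}P_\mu\,(\rho^{\ot n})^2\le\rho^{\ot n}.
\]
Next, $\Tr[M\Omega]=\int\chi(V)^m\,dV$, where $\chi(V)=(\Tr[\rho V^\dagger])^k\Tr[\omega V^{\ot k}]$. The function $\chi$ is well defined on the projective unitary group. Since $\rho>0$, we have $|\chi|<1$ away from the identity. The Hermitian matrices $B$ with $\Tr[\rho B]=0$ give a chart at the identity. Since $\bar\omega=\rho$, there is no linear term in the expansion
\[
\log\chi(e^{iB})=-\frac k2\Tr[\rho B^2]-\frac12\Tr\Big[\omega\Big(\sum_{i=1}^kB_i\Big)^2\Big]+O(\|B\|^3).
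\]
The quadratic part is real and negative definite. Rescaling $B$ by $\sqrt m$ and using dominated convergence, we find that $m^{(d^2-1)/2}\Tr[M\Omega]$ has a positive limit. As $\Tr[M\Omega M]\ge\Tr[M\Omega]^2$, the permutation-invariant operator $f:=\Gamma^{-1}(M\Omega M)$ satisfies
\[
0\le f\le\one,\qquad\langle f\rangle\ge n^{-d^2}.
\]

\smallskip\noindent\textbf{Step 2 (amplification).}
For $t\in(0,1)$ let $\phi_t(A)=(1-t)A+t\Tr[\rho A]\one$ and $\Phi_t=\phi_t^{\ot n}$. For $A>0$ and $p\ne0$, define the weighted quantity
\[
\|A\|_{p,\rho}=\Big(\Tr\big[\big((\rho^{\ot n})^{\frac1{2p}}A(\rho^{\ot n})^{\frac1{2p}}\big)^p\big]\Big)^{1/p}.
\]
Beigi, Datta and Rouz\'e \cite{BDR} proved that $\|\Phi_t(A)\|_{p,\rho}\ge\|A\|_{q,\rho}$ whenever $p\le q<1$ and $1-t\le\frac{1-q}{1-p}$; see also \cite[Theorem 7]{CDR}. Take $q=-p=t/2$ and $0<A\le\one$. Using Jensen's inequality, and the Araki--Lieb--Thirring inequality on both sides, we get
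\[
e^{\langle\log\Phi_t(A)\rangle}\ge\big\langle\Phi_t(A)^{-q}\big\rangle^{-1/q}\ge\|\Phi_t(A)\|_{-q,\rho}\ge\|A\|_{q,\rho}\ge\langle A^q\rangle^{1/q}\ge\langle A\rangle^{2/t}.
\]
The resulting inequality extends to $A=f$ by continuity, because $\Phi_t(f)\ge t^n\langle f\rangle\one>0$. With $t_0=1/\log n$, the operator $g_0:=\Phi_{t_0}(f)$ therefore satisfies $\langle\log g_0\rangle\ge-2d^2\log^2n$.

Now fix $t=n^{-1/4}$ and define
\[
O_j:=\tfrac12\big(3\,\one-\Phi_t(g_j)\big),\qquad g_{j+1}:=O_j\,\Phi_t(g_j)\,O_j .
\]
This is the Newton--Schulz iteration with smoothing between its steps. The function $x\mapsto x(3-x)^2/4$ maps $(0,1]$ into itself, so $0<g_j\le\one$ for all $j$. The operator Jensen inequality and $\langle\Phi_t(\cdot)\rangle=\langle\cdot\rangle$ give $\langle\log\Phi_t(g_j)\rangle\ge\langle\log g_j\rangle$. Also $2\log\frac{3-x}2\ge\frac{1-x}2$ on $[0,1]$. Hence
\[
0\ge\langle\log g_{j+1}\rangle\ge\langle\log g_j\rangle+\tfrac12\big(1-\langle g_j\rangle\big).
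\]
It follows that some $J=O(\log^3n)$ satisfies
\begin{equation}\label{eq:filled}
\|\rho^{\ot n}-\Gamma(g_J)\|_1=1-\langle g_J\rangle\le1/\log n .
\end{equation}

\smallskip\noindent\textbf{Step 3 (truncation).}
Let $\mathcal V_x$ be the set of unitaries $V$ with $|\Tr[\rho V]|\ge1-x^2$. For $V\in\mathcal V_x$ there is a phase $c$ with $\Tr[\rho\,|V-c\one|^2]\le2x^2$. Both $V$ and $\phi_t(V)$ then lie within $\sqrt{2\eta}\,x$ of $c\one$ in norm. For $V\notin\mathcal V_x$ we have $\|\phi_t(V)\|\le1-tx^2$.

Define $M'$ by restricting the integral for $M$ to $\mathcal V_x$ with $x=n^{-1/10}$. Each $g_j$ is permutation-invariant, so \eqref{eq:fourier} gives $\Phi_t(g_j)=\int c_{g_j}(V)\,\phi_t(V)^{\ot n}dV$. Define $O_j'$ by restricting this integral to $\mathcal V_t$ in the formula for $O_j$. Then
\begin{equation}\label{eq:trunc}
\|M-M'\|\le e^{-n^{4/5}},\qquad\|O_j-O'_j\|\le(n+1)^{d^2}e^{-n^{1/4}}.
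\end{equation}
Put
\[
\mathcal R:=\Ad_{O'_{J-1}}\Phi_t\cdots\Ad_{O'_0}\Phi_t\,\Phi_{t_0},\qquad\mathcal T:=\Gamma\,\mathcal R\,\Gamma^{-1},\qquad\nu:=\mathcal T\big(M'\omega^{\ot m}M'^\dagger\big),
\]
where $\mathcal T$ and $M'$ act trivially on $U^m$.

The map $\mathcal T$ is a composition of maps of two kinds. The first are the product depolarizing channels $\Gamma\Phi_u\Gamma^{-1}$ with $u\in\{t_0,t\}$. The second are the conjugations by $\widetilde O_j=(\rho^{1/2})^{\ot n}O'_j(\rho^{-1/2})^{\ot n}$. Each of $M'$ and $\widetilde O_j$ has the form
\begin{equation}\label{eq:gentle}
\int(\one+h)^{\ot n}\,d\alpha(h),
\end{equation}
where $\alpha$ is a complex measure of total variation $\|\alpha\|\le n^{O(1)}$. On its support, $\|h\|=O(n^{-1/10})$ for $M'$ and $\|h\|=O(n^{-1/4})$ for $\widetilde O_j$.

\smallskip\noindent\textbf{Step 4 (the two properties of $\nu$).}
Since $\omega>0$, for small $h$ we have $\Ad_{(\one+h)^{\ot k}}(\omega)\le e^{O(\|h\|)}\omega$. Likewise, depolarizing its $k$ sites with parameter $u$ gives a state that is at most $e^{O(u)}\omega$. For an operator $O$ of the form \eqref{eq:gentle}, the Cauchy--Schwarz inequality gives
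\[
O\,\omega^{\ot m}O^\dagger\le\|\alpha\|\int\big(\Ad_{(\one+h)^{\ot k}}(\omega)\big)^{\ot m}\,d|\alpha|(h).
\]
All the maps involved are positive, so these bounds can be applied one after another:
\[
\nu\le\exp\Big[O\Big(n^{9/10}+\frac n{\log n}+Jn^{3/4}\Big)\Big]\,\omega^{\ot m}=e^{o(m)}\omega^{\ot m}.
\]

By \eqref{eq:gentle}, $\|\widetilde O_j\|\le e^{O(n^{3/4})}$, so $\mathcal T$ enlarges trace norms by a factor of at most $e^{O(Jn^{3/4})}$. Since $Jn^{3/4}=o(n^{4/5})$, the first bound in \eqref{eq:trunc} gives
\[
\|\nu-\mathcal T(M\omega^{\ot m}M)\|_1\to0 .
\]
All our maps commute with permutations. The symmetrized $S^n$-marginal of $\mathcal T(M\omega^{\ot m}M)$ is therefore $\mathcal T(M\Omega M)=\Gamma(\mathcal R(f))$. Since $\|O_j\|,\|O'_j\|\le2$, telescoping with the second bound in \eqref{eq:trunc} gives
\[
\|\Gamma(\mathcal R(f))-\Gamma(g_J)\|_1\le\|\mathcal R(f)-g_J\|\le J\,4^J(n+1)^{d^2}e^{-n^{1/4}}\to0 .
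\]
Together with \eqref{eq:filled}, this shows that $\|\Sym(\nu_{S^n})-\rho^{\ot n}\|_1\to0$. In particular $\Tr\nu\to1$, and $\nu^{(m)}=\nu/\Tr\nu$ has both required properties. \qed

\end{document}
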